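# Hazard and survival estimation beyond the follow-up: minimax risk and a sharp horizon for Gamma-type models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a hazard rate or a survival function from $n$ right-censored lifetimes, at a time $x$ which may lie beyond all the data. We consider two infinite-dimensional classes built on the Laguerre functions. The first contains the hazard rates which are Gamma series of rate $q$ with bounded nonnegative coefficients. The second contains the absorption times of Markov processes with any number of states and jump rates at most $q$. For every independent censoring law which keeps a fixed fraction of subjects during a short initial period, we determine the minimax risk at each $x\ge1/q$, up to a power of $\log n+qx$. It is given by a planar obstacle problem, and it is attained without knowing $q$ or the censoring law. For exponential drop-out and a closing date $\tau$, we solve this problem and prove that the normalized risk jumps from $0$ to its trivial value $1/4$ at an explicit horizon $T$. For Markov lifetimes without drop-out, $\sqrt{qT}\le\sqrt{q\tau}+\pi^{-1}\sqrt{\log n}$, and the constant $1/\pi$ is sharp when $q\tau/\log n\to\infty$.

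**Keywords.** Extrapolation. Hazard rate. Laguerre basis. Minimax risk. Obstacle problem. Phase-type distribution.

## 1. Introduction

Suppose that the data consist of the pairs

$$Z_i=\min(X_i,C_i),\qquad \delta_i=\mathbf 1_{\{X_i\le C_i\}},\qquad i=1,\dots,n, \tag{1}$$

where the lifetimes $X_i$ are i.i.d. with survival function $S$ and hazard rate $\lambda$, and the censoring times $C_i$ are i.i.d. and independent of the lifetimes. Clinical trials and reliability tests often end while many subjects are still alive, although the decisions based on them depend on what happens later. We ask how far beyond the follow-up $\lambda$ and $S$ can be estimated, and how accurately.

Nonparametric theory mostly concerns the period during which subjects are at risk. Plancade (2011) and Comte *et al.* (2011) study least squares estimators on compact sets, and Efromovich (2016) obtains sharp minimax constants on an interval. Brunel and Comte remove the compactness assumption and expand $\lambda$ in the Laguerre basis, that is, as a combination of Gamma densities. Their Lemma 2.3 shows that the Gram matrix is invertible however short the follow-up is. Such a combination is therefore identified on the whole half-line. However, their loss is weighted by the probability of being at risk, and this weight vanishes after the study ends. The same Gamma densities underlie the phase-type and Erlang mixture models of Aalen (1995), Olsson (1996), Verbelen *et al.* (2015) and Bladt and Yslas (2026).

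The statistical continuation of entire densities outside an observation window goes back to Ibragimov (2006, 2007). Deterministic extrapolation bounds are due to Demanet and Townsend (2019) for functions analytic in an ellipse, and to Brown and Grabovsky (2024) for completely monotone functions. Minimax rates for extrapolating treatment effects are given in the preprint [13]. Closest to our analysis, Batenkov *et al.* (2019) treat entire functions seen through a rapidly decaying window. They find a bounded region of stable extrapolation, in a regime where this region is much larger than the window. That the reach of extrapolation grows logarithmically is thus a known phenomenon; see also Orlitsky *et al.* (2016) for unseen species. To our knowledge, these works give neither the risk under a general censoring law, nor the horizon when the distance gained is comparable to the follow-up or smaller.

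In this work, we prove three results for Gamma-type hazard rates and for Markov lifetimes with jump rates at most $q$.

- Under a mild condition near the origin, and for an otherwise arbitrary censoring law, the minimax risk at $x\ge 1/q$ equals $e^{U(x)}$ up to a power of $\log n+qx$. Here $U$ solves an obstacle problem in the complex plane.
- For each class, one estimator attains this bound at all times simultaneously. It selects the scale $q$ from the data. Brunel and Comte raise the choice of this range parameter as an open question.
- With exponential drop-out and a closing date, $U$ is explicit and there is a sharp horizon. Before it, estimation is consistent. After it, no estimator is asymptotically better in the minimax sense than a constant guess.

Section 2 defines the classes and states the minimax bounds. Section 3 presents the estimator. The horizon is computed in Section 4, and Section 5 discusses the limits of the results. Section 6 contains the proofs.

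## 2. Estimation beyond the follow-up

We take $n\ge3$ and write $L=\log n$, $\Lambda=-\log S$, $S_C(t)=\mathbb P(C_1\ge t)$ and $S_Z=SS_C$. Lifetimes and censoring times may be infinite, with $\delta_i=0$ if $Z_i=\infty$. The open disc of centre $z$ and radius $r$ is $D(z,r)$.

### 2.1. Definition of the classes

Let $p_k(t)=e^{-t}t^k/k!$ be the Gamma density with shape $k+1$. The functions $p_0,\dots,p_{m-1}$ span the same space as the first $m$ Laguerre functions. We define

$$\mathcal H(q,M)=\Big\{\lambda(t)=\sum_{k\ge0}a_k\,p_k(qt):\ 0\le a_k\le M\Big\},$$

$$\mathcal P(q)=\Big\{S(t)=\sum_{k\ge0}s_k\,p_k(qt):\ 1=s_0\ge s_1\ge\dots\ge0\Big\}.$$

No decay of the coefficients is required.

The class $\mathcal P(q)$ consists of the laws of absorption times of Markov jump processes which start outside the absorbing state and have total jump rates at most $q$. Indeed, such a process can be run on a Poisson clock of rate $q$, and $s_k$ is the probability of surviving $k$ ticks. Conversely, a chain which counts down from a random state produces any sequence $(s_k)$. Thus $\mathcal P(q)$ contains every hidden time-homogeneous multi-state model with this speed limit, whatever its size and structure.

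Both classes increase with $q$: by Poisson thinning, passing to $q'>q$ replaces $a_k$ by the mean of $a_J$, where $J$ is binomial with parameters $(k,q/q')$. Since $(\sum a_kp_k)'=\sum(a_{k+1}-a_k)p_k$, every law in $\mathcal P(q)$ satisfies $\lambda\le q$. Finally,

$$\Big|\sum_k a_k\,p_k(qz)\Big|^2\le \sup_k|a_k|^2\;e^{Q(z)},\qquad Q(z)=2q(|z|-\operatorname{Re}z),\quad z\in\mathbb C. \tag{2}$$

### 2.2. Bounds for the minimax risk at one point

For a given censoring law, we consider the normalized risks

$$R_{\mathcal H}(x)=\inf_{\hat\lambda}\sup_{\mathcal H(q,M)}\frac{\mathbb E(\hat\lambda-\lambda(x))^2}{M^2},\qquad R_{\mathcal P}(x)=\inf_{\hat S}\sup_{\mathcal P(q)}\mathbb E(\hat S-S(x))^2,$$

$$R'_{\mathcal P}(x)=\inf_{\hat\lambda}\sup_{\mathcal P(q)}\frac{S(x)^2\,\mathbb E(\hat\lambda-\lambda(x))^2}{q^2}.$$

Constant estimators show that all three are at most $1/4$. None of these losses is weighted by $S_C$. The censoring enters through the *profile*

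$$w(t)=ne^{-Mt}S_C(t)\ \text{ for }\mathcal H(q,M),\qquad w(t)=nS_C(t)\ \text{ for }\mathcal P(q). \tag{3}$$

We assume that, for some $\kappa\in(0,1]$,

$$w(\kappa/q)\ge\kappa n,\qquad\text{and, for }\mathcal H(q,M),\quad \kappa\le M/q\le1/\kappa. \tag{4}$$

Let $w:[0,\infty)\to[0,n]$ be nonincreasing. A subharmonic function $u$ on $\mathbb C$ is called *admissible* for $w$ if

$$u\le Q\ \text{ on }\mathbb C,\qquad u\le-\log w\ \text{ on }[0,\infty).$$

We set

$$U_w(z)=\sup\{u(z):u\text{ admissible for }w\}. \tag{5}$$

The first obstacle describes the class and the second describes the data. The constant $-L$ is admissible, so $1/n\le e^{U_w(x)}\le1$ for $x\ge0$.

**Theorem 2.1.** *Let $R$ be one of the three risks above and $w$ its profile (3). Assume (4). There are a universal constant $c$ and a constant $K$ depending only on $\kappa$ such that, for all $n\ge3$ and $x\ge1/q$,*

$$\frac{e^{U_w(x)}}{K(\log n+qx)^{c}}\le R(x)\le K(\log n)^6\,e^{U_w(x)}.$$

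The censoring law may depend on $n$ and may have atoms, a bounded support or any tail. The lower bound holds even if this law is known.

Reducing a pointwise risk to a two-point extremal problem is classical; see Donoho and Liu (1991), and Polyanskiy and Wu (2019) for its combination with complex analysis. To pass from subharmonic functions to alternatives in the model, we use $L^2$ extension, as in the theory of Bergman kernels (Berman, 2009).

## 3. Selection of the scale

Let $N(t)=\sum_i\delta_i\mathbf 1_{\{Z_i\le t\}}$ and $Y(t)=\sum_i\mathbf 1_{\{Z_i\ge t\}}$. Let $\hat\Lambda(t)=\int_0^t dN/Y$ be the Nelson–Aalen estimator. We say that a law with cumulative hazard $\tilde\Lambda$ *fits the data* if

$$|\tilde\Lambda(t)-\hat\Lambda(t)|\le\frac{22\log n}{\sqrt{Y(t)}}\qquad\text{whenever }Y(t)\ge1. \tag{6}$$

At a given scale, these are linear constraints on $(a_k)$, or on $(s_k)$.

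For Markov lifetimes, let $\hat q$ be the smallest $r\ge0$ such that a member of $\mathcal P(r)$ fits the data. For Gamma-type hazard rates, use $\mathcal H(r,r\log n)$ instead. If some $r$ is feasible, the minimum is attained, by compactness of the coefficient sets for coordinatewise convergence. The estimator $(\tilde S,\tilde\lambda)$ is any measurably chosen fitting member at scale $\hat q$. If no $r$ is feasible, we put $\tilde\lambda=0$. Taking the simplest model within a confidence band follows an idea of Donoho (1988).

**Theorem 3.1.** *Assume (4) and $n\ge n_0(\kappa)$. With probability at least $1-3/n$, the following bounds hold for all $x\ge0$ simultaneously, with $K=K(\kappa)$.*

*(i) If $\lambda\in\mathcal H(q,M)$, the Gamma-type estimator satisfies*

$$q^{-2}(\tilde\lambda(x)-\lambda(x))^2\le K(\log n)^6e^{U_{nS_Z}(x)}.$$

*(ii) If $S\in\mathcal P(q)$, the Markov estimator satisfies*

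$$(\tilde S(x)-S(x))^2+q^{-2}S(x)^2(\tilde\lambda(x)-\lambda(x))^2\le K(\log n)^6e^{U_{nS_C}(x)}.$$

The procedure does not use $q$, $M$, $x$ or $S_C$, and it needs no stability condition on a Gram matrix.

**Remark 3.1.** The proof applies to every fitting member of the true class. When $q$ (and $M$) is given, the envelope of these members is therefore a confidence band on $[0,\infty)$, of level at least $1-2/n$, whose squared width obeys the same bounds.

## 4. The horizon under exponential drop-out and a closing date

### 4.1. Solution of the obstacle problem

Suppose that subjects drop out at rate $\beta_0\ge0$ and that the study closes at $\tau\in(0,\infty]$. The profile is then

$$w^\circ(t)=ne^{-\beta t}\mathbf 1_{\{t\le\tau\}}, \tag{7}$$

with $\beta=\beta_0$ for $\mathcal P(q)$ and $\beta=\beta_0+M$ for $\mathcal H(q,M)$. We assume $\tau<\infty$ if $\beta=0$. Put

$$\sigma_0=\operatorname{arsinh}\sqrt{\frac{\beta}{4q}},\qquad \tau_*=\frac{\log n}{2q\sigma_0\sinh2\sigma_0}\qquad(\tau_*=\infty\text{ if }\beta=0).$$

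We define a number $\sigma$ and a function $W$ as follows.

**Case 1: $\tau\ge\tau_*$.** Take $\sigma=\sigma_0$ and $W(\eta)=\sqrt{q\tau_*}\cosh\eta$.

**Case 2: $\tau<\tau_*$.** For $\sigma>\sigma_0$, let $d_k=(\sinh^2k\sigma-\sinh^2\sigma_0)^{-1}$ and

$$E=\sum_{k\text{ odd}}\big(2k\sigma\sinh(2k\sigma)\,d_k^2-2d_k\big)>0,\qquad W(\eta)=\sqrt{\frac{\log n}{E}}\sum_{k\text{ odd}}d_k\cosh k\eta.$$

Choose $\sigma$ such that $W(0)^2=q\tau$.

In both cases, the *horizon* is

$$T=W(\sigma)^2/q. \tag{8}$$

**Theorem 4.1.** *The equation in Case 2 has a root, and any root may be used. For the profile (7), the function $U=U_{w^\circ}$ satisfies:*

*(i) $U(x)=-\log n+\beta x$ for $0\le x\le\min(\tau,\tau_*)$.*

*(ii) For $\min(\tau,\tau_*)\le x\le T$, writing $qx=W(\rho)^2$ with $0\le\rho\le\sigma$,*

$$U(x)=-4\int_\rho^\sigma\big(W(2\sigma-r)-W(r)\big)W'(r)\,dr\ \le\ -4\big(\sqrt{qT}-\sqrt{qx}\big)^2.$$

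*(iii) $U$ is admissible, and $U(z)=Q(z)$ whenever $|\operatorname{Re}\sqrt z|\ge\sqrt T$. In particular, $U(x)=0$ for $x\ge T$.*

When $\tau$ and $x$ are proportional to $\log n$, so is $U(x)$. Theorems 2.1 and 4.1 then give the exact exponent of $n$ in the minimax rate.

**Corollary 4.1.** *(i) If $\beta=0$, then for all $n$, $q$ and $\tau$,*

$$\sqrt{qT}\le\sqrt{q\tau}+\frac1\pi\sqrt{\log n}.$$

*Moreover,*

$$\sqrt{qT}-\sqrt{q\tau}\sim\frac{\sqrt{\log n}}{\pi}\quad\text{if }\frac{q\tau}{\log n}\to\infty,\qquad qT\sim\frac{\log n}{2\log\big(\log n/(q\tau)\big)}\quad\text{if }\frac{q\tau}{\log n}\to0.$$

*(ii) If $\beta>0$ and $\tau\ge\tau_*$, then*

$$T=\frac{\sinh2\sigma_0}{2\sigma_0}\cdot\frac{\log n}\beta,\qquad \tau_*=\frac{\tanh\sigma_0}{\sigma_0}\cdot\frac{\log n}\beta.$$

In (ii), $\beta^{-1}\log n$ is the time at which $ne^{-\beta t}$ falls to one subject. The horizon exceeds it by a fixed factor. In contrast, $\tau_*$ is smaller by a fixed factor. Continuing the study after $\tau_*$ does not change $U$ anywhere, although the profile at $\tau_*$ is still a positive power of $n$.

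### 4.2. The transition at the horizon

The logarithmic factors in Theorem 2.1 leave open whether some consistency survives after $T$. The next result shows that none does.

**Theorem 4.2.** *Fix $q$, $M$, $\beta\ge0$ and $K_0\ge1$. Let $\tau_n\ge1/q$, finite if $\beta=0$, and let $w_n^\circ$ and $T_n$ be given by (7) and (8). Let $R$ be $R_{\mathcal H}$ or $R_{\mathcal P}$, for a sequence of censoring laws with profiles $w_n$. For $x_n\ge1/q$, put $\Delta_n=\sqrt{qx_n}-\sqrt{qT_n}$.*

*(i) If $w_n\ge w_n^\circ/K_0$ and $\Delta_n/\sqrt{\log\log n}\to-\infty$, then $R(x_n)\to0$.*

*(ii) If $w_n\le K_0w_n^\circ$ and $\Delta_n/\sqrt{\log(\log n+qT_n)}\to+\infty$, then $R(x_n)\to1/4$.*

Suppose that $w_n=w_n^\circ$ and that $T_n$ is bounded by a power of $\log n$. Then, on the scale of $\sqrt{qx}$, the whole transition takes place in a window of order at most $\sqrt{\log\log n}$. Part (ii) with $\beta=0$ applies to every censoring law supported in $[0,\tau_n]$. The bound with constant $1/\pi$ therefore limits every such design, up to the window in (ii).

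## 5. Concluding remarks

A speed limit on a hidden Markov mechanism is enough to make extrapolation possible, with no bound on the number of states. It also imposes a horizon. For a long study without drop-out, the time gained is $T-\tau\sim(2/\pi)\sqrt{\tau\log n/q}$.

The results assume that the model holds on the whole half-line. Its validity after the follow-up cannot be checked from the data. We have not determined the exact logarithmic factors in Theorem 2.1, and the two-sided transition is proved only for profiles comparable to (7). The constant in (6) is conservative and has not been calibrated for small samples. Lastly, our estimator differs from the penalized least squares estimator of Brunel and Comte, and we make no claim about the extrapolation risk of the latter.

## 6. Proofs

By a change of time unit, we take $q=1$. The letter $K$ denotes constants depending only on $\kappa$, and $\bar w=\max(w,1)$. For standard facts on subharmonic functions, see Ransford (1995).

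### 6.1. A local estimate

The function $Q$ is $4$-Lipschitz and vanishes on $[0,\infty)$. For $t\ge0$, let $I_t=[t-\kappa/2,t]$ if $t\ge\kappa/2$, and $I_t=[t,t+\kappa/2]$ otherwise. If $w\le n$ is nonincreasing and $w(\kappa)\ge\kappa n$, then

$$w\ge\kappa w(t)\quad\text{and}\quad\bar w\ge\kappa\bar w(t)\qquad\text{on }I_t. \tag{9}$$

**Lemma 6.1.** *Let $v$ be subharmonic on $\mathbb C$, with $v\le A$ on $D(t,1)$ and $v\le A-\log\bar w(t)$ on $I_t$. If $\ell\ge L$, then $v\le A+2-\log\bar w(t)$ on $D(t,\kappa/(2\ell^2))$.*

*Proof.* A square root maps $D(t,\kappa/2)\setminus I_t$ onto the half-disc $\{|s|<1,\ \operatorname{Re}s>0\}$, with $|s|^2=2|z-t|/\kappa$. The harmonic measure of the circular arc is $(4/\pi)\operatorname{Re}\arctan s\le2|s|$. It is at most $2/\ell$ in the smaller disc. We conclude by the two-constants theorem, since $0\le\log\bar w(t)\le\ell$. □

### 6.2. Proof of Theorem 3.1 and of the upper bound in Theorem 2.1

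**(i) The true law fits the data.** For $0\le j\le\log_2n$, let

$$m_j(t)=\int_0^t\mathbf 1_{\{2^j\le Y<2^{j+1}\}}\,(dN/Y-d\Lambda).$$

For $\vartheta=\pm2^{j/2-1}$, the process $H=\vartheta\mathbf 1_{\{2^j\le Y<2^{j+1}\}}/Y$ is predictable and $|H|\le1/2$. At most $2^j$ events occur while $2^j\le Y<2^{j+1}$, so $\int H^2dN\le1/4$. Since $\log(1+H)\ge H-H^2$,

$$\exp\Big(\int_0^t\log(1+H)\,dN-\int_0^tHY\,d\Lambda\Big)\ge\exp\big(\vartheta m_j(t)-1/4\big).$$

The left side is a nonnegative local martingale starting from $1$. Its supremum exceeds $n^2$ with probability at most $n^{-2}$. Hence, with probability at least $1-2/n$, we have $\sup_t|m_j(t)|\le4.5\,L\,2^{-j/2}$ for all $j$. Summing over the $j$ such that $2^j>Y(t)/2$ gives (6) for $\tilde\Lambda=\Lambda$.

We may represent $Y(t)$ as the number of $n$ independent uniform variables which are at most $S_Z(t)$. Apply the bound $\mathbb P(\mathrm{Bin}(n,p)\le np/2)\le e^{-np/8}$ to the values $p=2^{-j}$ with $np\ge16L^2$. With probability at least $1-1/n$, this gives $Y(t)\ge nS_Z(t)/4$ whenever $nS_Z(t)\ge32L^2$.

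We work on the intersection of these events, and take $n_0$ such that $L\ge1/\kappa$ and $n\ge32L^2$. Then $\hat q\le1$, so the estimator belongs to $\mathcal H(1,L)$ or to $\mathcal P(1)$. Moreover,

$$|\tilde\Lambda(t)-\Lambda(t)|\le\frac{88L}{\sqrt{nS_Z(t)}}\le16\qquad\text{if }nS_Z(t)\ge32L^2. \tag{10}$$

**(ii) Gamma-type hazard rates.** Let $w=nS_Z$ and $g=\tilde\lambda-\lambda$. By (2), $|g|^2\le L^2e^Q$. We claim that

$$g(t)^2\le KL^6/\bar w(t),\qquad t\ge0.$$

This is clear if $\kappa w(t)<32L^2$. Otherwise, put $h(z)=\int_t^zg$. We have $|h|^2\le KL^2$ on $D(t,1)$. By (9) and (10), we also have $|h|^2\le KL^2/\bar w(t)$ on $I_t$. Apply Lemma 6.1 to $\log|h|^2$ with $\ell=L$. Cauchy's inequality for $h'(t)=g(t)$ then proves the claim.

Thus $\log|g|^2-\log(KL^6)$ is admissible for $w$, unless $g=0$. The definition (5) gives Theorem 3.1(i).

**(iii) Markov lifetimes.** Let $w=nS_C$ and $g=\tilde S-S$. Both $|g|^2$ and $|g'|^2$ are at most $e^Q$. Let $t_n=\sup\{t:nS_Z(t)\ge32L^2\}$.

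For $t\le t_n$, (10) gives $g(t)^2\le KL^2S(t)^2/(nS_Z(t))\le KL^2/w(t)$. For $t>t_n$, continuity of $S$ gives $S(t_n)w(t)\le32L^2$. By monotonicity and (10),

$$g(t)^2\le|g(t)|\le e^{16}S(t_n)\le KL^2/w(t).$$

So $g^2\le KL^2/\bar w$ on $[0,\infty)$. Lemma 6.1 and Cauchy's inequality give $(g')^2\le KL^6/\bar w$ there. By admissibility as in (ii), $g(x)^2+g'(x)^2\le KL^6e^{U_w(x)}$. Since $\tilde\lambda\le1$, we have $S|\tilde\lambda-\lambda|\le|g|+|g'|$. This proves Theorem 3.1(ii).

**(iv) Expected risk.** In $\mathcal H(1,M)$ we have $nS_Z\ge ne^{-Mt}S_C$, and $U_w$ decreases when $w$ increases. Truncate the hazard estimators at $M$ and at $1$ respectively. The exceptional event then contributes at most $3/n\le3e^{U_w(x)}$ to the normalized risk. For $n<n_0$, it suffices to enlarge $K$. □

### 6.3. Proof of the lower bound in Theorem 2.1

We use two published results. In both, $\phi\not\equiv-\infty$ is subharmonic on $\mathbb C$ and $dA$ is the area measure.

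**(OT)** (Ohsawa and Takegoshi, 1987.) *If $\phi(x)>-\infty$, there is an entire function $h$ with $h(x)=e^{\phi(x)/2}$ such that $\int|h|^2e^{-\phi}(1+|z-x|^2)^{-2}dA$ is bounded by a universal constant.*

**(H)** (Hörmander, 1990, Theorem 4.4.2.) *If $\int|f|^2e^{-\phi}dA<\infty$, there is a solution of $\bar\partial v=f$ with $\int|v|^2e^{-\phi}(1+|z|^2)^{-2}dA\le\int|f|^2e^{-\phi}dA$.*

Set

$$\ell=L+x\ge2,\qquad\varepsilon=1/\ell,\qquad\nu=\kappa\varepsilon/4.$$

We write $\lesssim$ for an inequality up to a factor $K\ell^c$, with $c$ universal. For a subharmonic function $u\le Q$, define

$$\phi_u=(1-\varepsilon)u-2\varepsilon\operatorname{Re}z,\qquad\|h\|_u^2=\int|h|^2e^{-\phi_u}(1+|z|^2)^{-2}dA.$$

Then $\phi_u$ is subharmonic and $\phi_u\le\phi_Q=Q-2\varepsilon|z|$. In particular, $\|h\|_Q\le\|h\|_u$. Every entire function has an expansion $g=\sum g_kp_k$, where $g_k$ is the $k$th derivative of $e^zg(z)$ at $0$.

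**Lemma 6.2.** *Let $g=Ph$, where $h$ is entire and $P$ is a polynomial of degree at most $2$ with coefficients bounded by $1$.*

*(a) For all $k\ge0$, $|g_k|\lesssim\|h\|_Q\,e^{-\varepsilon k/2}\le\|h\|_Q(1-\nu)^k$.*

*(b) If $u$ is admissible for $w$ and $w(\kappa)\ge\kappa n$, then for all $t\ge0$,*

$$(|g(t)|+|g'(t)|)^2\,\bar w(t)\lesssim e^{-\varepsilon t}\,\|h\mathbf 1_{D(t,1)}\|_u^2.$$

*Proof.* (a) The function $\phi_Q$ is $6$-Lipschitz. The mean value inequality for $|h|^2$ on unit discs gives

$$|e^zg(z)|\le K\|h\|_Q(1+|z|)^4e^{(1-\varepsilon)|z|}.$$

This covers $k=0$. For $k\ge1$, use Cauchy's inequality on $|z|=k$ and $k!\le e\sqrt k(k/e)^k$. We get $|g_k|\le K\|h\|_Q(1+k)^5e^{-\varepsilon k}$. Finally, $(1+k)^5e^{-\varepsilon k/2}\lesssim1$ and $1-\nu\ge e^{-\varepsilon/2}$.

(b) We have $u\le4$ on $D(t,1)$ and $u\le-\log\bar w$ on $[0,\infty)$. By (9), Lemma 6.1 and $\varepsilon\log\bar w\le1$,

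$$\phi_u\le K-\log\bar w(t)-2\varepsilon t\qquad\text{on }D(t,\kappa/(2\ell^2)).$$

Apply the mean value and Cauchy inequalities on this disc, and use $(1+t)^8e^{-\varepsilon t}\lesssim1$. □

After applying this lemma, we always replace the $g_k$ by their real parts. On the real axis this replaces $g$ by $\operatorname{Re}g$, so the bounds are preserved.

Let $\mathbb P_0,\mathbb P_1$ be the laws of the data under hazard rates $\lambda_0,\lambda_1$. Their Kullback divergence satisfies

$$\mathrm{KL}=n\int\Big(\lambda_0\log\frac{\lambda_0}{\lambda_1}-\lambda_0+\lambda_1\Big)S_0S_C\le n\int\frac{(\lambda_1-\lambda_0)^2}{\lambda_1}S_0S_C. \tag{11}$$

If the target takes the values $\theta_0$ and $\theta_1$, Le Cam's and Pinsker's inequalities give

$$\max_{i=0,1}\mathbb E_i(\hat\theta-\theta_i)^2\ge\tfrac14(\theta_1-\theta_0)^2(1-\mathrm{TV}),\qquad\mathrm{TV}\le\sqrt{\mathrm{KL}/2}, \tag{12}$$

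where TV is the total variation distance.

Choose an admissible $u$ with $u(x)\ge U_w(x)-1$, and apply (OT) to $\phi_u$. Since $u(x)\le0$ and $\varepsilon x\le1$, we obtain an entire function $h$ with

$$\|h\|_u\lesssim1,\qquad h(x)>0,\qquad h(x)^2\ge e^{U_w(x)-3}.$$

Below, $\zeta=(K\ell^c)^{-1}$, with $K$ and $c$ large enough.

**Gamma-type hazard rates.** Take $P=1$, $\lambda_0\equiv M-\nu$ and $\lambda_1=\lambda_0+\zeta g$. By Lemma 6.2(a), $|\zeta g_k|\le\nu\le M/4$. Both hazard rates thus have coefficients in $[M/2,M]$. Since $nS_0S_C=we^{\nu t}$, Lemma 6.2(b) and (11) give

$$\mathrm{KL}\lesssim\zeta^2\int_0^\infty e^{-(\varepsilon-\nu)t}dt\lesssim\zeta^2.$$

Hence $\mathrm{KL}\le1/2$, while $\lambda_1(x)-\lambda_0(x)=\zeta h(x)$. We conclude by (12).

**Markov lifetimes.** Take $P(0)=0$, so that $g_0=0$, and set

$$S_0(t)=e^{-\nu t}=\sum_k(1-\nu)^kp_k(t),\qquad S_1=S_0+\zeta g.$$

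We may assume $|\zeta g_k|\le\nu(1-\nu)^k/4$. The coefficients of $S_1$ are then positive, and their $k$th decrement is at least $\nu(1-\nu)^k/2$. Therefore $S_1\in\mathcal P(1)$, $S_0/2\le S_1\le2S_0$ and $\lambda_1\ge\nu/4$. Also,

$$\lambda_1-\lambda_0=-\zeta(g'+\nu g)/S_1.$$

It follows that $\mathrm{KL}\lesssim\zeta^2\int(|g|+|g'|)^2e^{\nu t}w\lesssim\zeta^2$, and again $\mathrm{KL}\le1/2$.

For $R_{\mathcal P}$, choose $P(z)=z/x$, which gives $S_1(x)-S_0(x)=\zeta h(x)$. For $R'_{\mathcal P}$, choose $P(z)=z(z-x)/x$, which gives $S_1(x)=S_0(x)$ and $S_0(x)|\lambda_1(x)-\lambda_0(x)|=\zeta h(x)$. In both cases (12) ends the proof. □

### 6.4. Proof of Theorem 4.1

We work in the variable $\omega=\sqrt z=\xi+iy$, in which $Q=4y^2$. We construct the free boundary by a conformal map, following the Schwarz function method (Shapiro, 1992). All sums run over odd $k\ge1$.

**(i) Existence of $\sigma$.** In Case 2, put $A=\sum d_k$. The equation reads $A^2/E=\tau/L$, and its left side is positive and continuous in $\sigma>\sigma_0$. As $\sigma\to\infty$,

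$$A\sim4e^{-2\sigma},\qquad E\sim16\sigma e^{-2\sigma}, \tag{13}$$

so $A^2/E\to0$. If $\beta>0$ and $\sigma\downarrow\sigma_0$, the term $d_1$ dominates and $A^2/E\to\tau_*/L$. If $\beta=0$ and $\sigma\downarrow0$, dominated convergence gives

$$\sigma^2A\to\sum k^{-2}=\pi^2/8,\qquad\sigma^2E\to2\sum k^{-2}=\pi^2/4, \tag{14}$$

so $A^2/E\to\infty$. A root therefore exists.

In both cases, write $W(\eta)=\sum c_k\cosh k\eta$, with $c_k\ge0$. The definitions give

$$\sum c_k^2\big(2k\sigma\sinh2k\sigma-2\sinh^2k\sigma+\beta/2\big)=L. \tag{15}$$

**(ii) Two properties of $W$.** Let $\eta=\rho+i\theta$ and $\alpha=1+\beta/2=\cosh2\sigma_0$. We show that, for $0<\theta<\pi$,

$$\operatorname{Re}W(2\sigma+i\theta)=\alpha W(i\theta), \tag{16}$$

$$J(\rho,\theta):=\operatorname{Im}W'(\rho+i\theta)>0\qquad\text{if }|\rho|<2\sigma. \tag{17}$$

Both are immediate in Case 1. In Case 2, let $\gamma=\sqrt{L/E}$. Since $d_k=4e^{-2k\sigma}+O(e^{-4k\sigma})$,

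$$W(\eta)=\frac{\gamma}{\sinh(2\sigma-\eta)}+\frac{\gamma}{\sinh(2\sigma+\eta)}+W_1(\eta), \tag{18}$$

where $W_1$ is holomorphic for $|\rho|<4\sigma$ and real on the real axis. This continues $W$ meromorphically. We have $c_k\cosh2k\sigma=\alpha c_k+2\gamma$, and hence

$$c_k\cosh k(2\sigma-r)=(\alpha c_k+2\gamma)e^{-kr}+c_ke^{-2k\sigma}\sinh kr.$$

Multiply by $\cos k\theta$, sum, and let $r\downarrow0$. Since $2\sum e^{-kr}\cos k\theta=\operatorname{Re}[1/\sinh(r+i\theta)]\to0$, we obtain (16).

The function $J$ is harmonic in $(-2\sigma,2\sigma)\times(0,\pi)$ and vanishes on the horizontal sides. It is even in $\rho$ and symmetric about $\theta=\pi/2$. Differentiating (16) gives $J(\pm2\sigma,\theta)=\alpha J(0,\theta)$. By (18), near the corner $\eta=2\sigma$ we have $J=\gamma\operatorname{Im}(2\sigma-\eta)^{-2}+o(1)$, and the first term is nonnegative in the rectangle. So $\liminf J\ge0$ at all four corners.

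Let $m=\inf_\theta J(0,\theta)/\sin\theta$, which is finite. The minimum principle gives

$$J(\rho,\theta)\ge\frac{\alpha m}{\cosh2\sigma}\cosh\rho\,\sin\theta.$$

At $\rho=0$ this yields $m\ge\alpha m/\cosh2\sigma$. Since $\alpha<\cosh2\sigma$, we get $m\ge0$. Thus $J\ge0$, and (17) follows because $J\not\equiv0$.

**(iii) The free boundary.** Put $a=W(0)=\sqrt{\min(\tau,\tau_*)}$ and $b=W(\sigma)=\sqrt T$. By (17), $\operatorname{Re}W$ strictly decreases with $\theta$ and $\operatorname{Im}W$ strictly increases with $\rho$.

Consider the rectangle $\mathcal R=[0,\sigma]\times[0,\pi]$. Its side $\rho=0$ is mapped bijectively onto $[-a,a]$, and its horizontal sides onto $[a,b]$ and $[-b,-a]$. Its side $\rho=\sigma$ is mapped onto an analytic arc $\Gamma$, which is the graph of a function positive on $(-b,b)$ and zero at $\pm b$. By the argument principle, $W$ maps $\mathcal R$ homeomorphically onto the closed region between $[-b,b]$ and $\Gamma$. On $\mathcal R$, its derivative vanishes only at $0$ and $i\pi$.

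On this region define

$$V(W(\eta))=2|W(\eta)|^2-2b^2-4\operatorname{Re}\int_\sigma^\eta W(2\sigma-s)W'(s)\,ds.$$

The integrand is holomorphic near $\mathcal R$, because the zeros of $W'$ cancel the possible simple poles at $0$ and $i\pi$. So $V$ is continuous, smooth up to the boundary except at $\pm a$, and $\nabla^2V=8$. Differentiation gives

$$V_\xi+iV_y=4\big[W(\rho+i\theta)-W(2\sigma-\rho+i\theta)\big]. \tag{19}$$

The gradient vanishes on $\Gamma$ and $V(b)=0$, so $V=0$ on $\Gamma$. By (17), $V_y<0$ in the interior, so $V>0$ below $\Gamma$. On $\pm(a,b)$ we have $V_y=0$. On $(-a,a)$, (16) gives $V_\xi=-2\beta\xi$, that is, $V(\xi)=V(0)-\beta\xi^2$.

To compute $V(0)$, let $\bar V(\rho)$ be the average of $V(W(\rho+i\theta))$ over $0<\theta<\pi$. By (19) and the orthogonality of sines and of cosines,

$$\bar V'(\rho)=2\sum kc_k^2(\sinh2k\rho-\sinh2k\sigma),\qquad0<\rho<\sigma.$$

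Since $\bar V(\sigma)=0$, we find $\bar V(0)=\sum c_k^2(2k\sigma\sinh2k\sigma-2\sinh^2k\sigma)$. Also $\bar V(0)=V(0)-(\beta/2)\sum c_k^2$. By (15),

$$V(\xi)=L-\beta\xi^2,\qquad|\xi|\le a. \tag{20}$$

**(iv) Admissibility.** Let $\Omega$ be the domain bounded by $\Gamma$ and its mirror image in the real axis. Extend $V$ evenly in $y$, and by $0$ outside $\Omega$. It is also even in $\xi$, by (19) and the identity $W(\rho+i\pi-i\theta)=-\overline{W(\rho+i\theta)}$.

Outside $[-a,a]$, $V$ is $C^1$ and its distributional Laplacian is $8\cdot\mathbf 1_\Omega$. On $(-a,a)$ the Laplacian has an additional line density $2V_y(\xi+i0)\le0$. Thus $4y^2-V$ is subharmonic away from $\pm a$. Isolated points are removable for continuous subharmonic functions. Therefore

$$u(\omega^2)=4y^2-V(\omega)$$

defines a continuous subharmonic function $u$ on $\mathbb C$.

We have $u\le Q$, and $u=-\log w^\circ$ on $[0,a^2]$ by (20). This proves admissibility if $\tau\le\tau_*$. If $\tau>\tau_*$, we are in Case 1, and on $[a,b]$,

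$$V_\xi=4a\big(\cosh\rho-\cosh(2\sigma_0-\rho)\big)\ge4a(1-\alpha)\ge-2\beta\xi.$$

So $V+\beta\xi^2$ is nondecreasing on $[a,\infty)$. Hence $V\ge L-\beta\xi^2$ there, and $u$ is again admissible.

**(v) Maximality.** Let $u_1$ be admissible. The function $u_1(\omega^2)-u(\omega^2)$ is upper semicontinuous. It is nonpositive on $[-a,a]$ and outside $\Omega$. It is subharmonic in the bounded set $\Omega\setminus[-a,a]$, where $u(\omega^2)$ is harmonic. By the maximum principle, $u_1\le u$. Thus $U=u$.

Statement (i) is (20). Statement (iii) holds because $\Omega\subset\{|\xi|<b\}$. The formula in (ii) is the definition of $V$ for real $\eta$. Finally, on $(a,b)$ the function $V$ is maximal in $y$ at $y=0$, so $V_{\xi\xi}=8-V_{yy}\ge8$. With $V(b)=V_\xi(b)=0$, this gives $V(\xi)\ge4(b-\xi)^2$. □

### 6.5. Proof of Corollary 4.1

Part (ii) follows from $T=\tau_*\cosh^2\sigma_0$ and $\beta=4\sinh^2\sigma_0$.

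Let $\beta=0$. If $\tau/L\to0$, then $\sigma\to\infty$. By (13), $\log(L/\tau)\sim2\sigma$. Moreover $\sum d_k\cosh k\sigma\sim2e^{-\sigma}$, so $T\sim L/(4\sigma)$.

If $\tau/L\to\infty$, then $\sigma\to0$. By (14) and convergence of Riemann sums,

$$\frac{b-a}{\sqrt L}=\frac1{\sqrt E}\sum_{k\text{ odd}}\frac1{1+\cosh k\sigma}\sim\frac{2\sigma}{\pi}\cdot\frac1{2\sigma}\int_0^\infty\frac{ds}{1+\cosh s}=\frac1\pi.$$

For the inequality, fix $n$. Let $V_1,a_1,b_1$ correspond to a later closing date, so that $a_1>a$. The function $V_1(\cdot+a_1-a)$ is nonnegative, has Laplacian at most $8$, and equals $L$ on $[-a,a]$. By the maximum principle in $\Omega\setminus[-a,a]$, it dominates $V$. Hence $b-a\le b_1-a_1$. Let $a_1\to\infty$. □

### 6.6. Proof of Theorem 4.2

We omit the index $n$. Constants may now depend on $M$, $\beta$ and $K_0$. We choose $\kappa$ small enough for $w^\circ/K_0$ to satisfy (4).

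**(i) Before the horizon.** If $w\ge w^\circ/K_0$, then $U_w\le U_{w^\circ}+\log K_0$. For $x\ge\min(\tau,\tau_*)$, Theorems 2.1 and 4.1 give $R(x)\le KL^6e^{-4\Delta^2}\to0$. For smaller $x$, they give $R(x)\le KL^6e^{\beta x}/n$. This also tends to $0$, since $\beta\tau_*=L\tanh(\sigma_0)/\sigma_0$ when $\beta>0$.

**(ii) Two laws which differ at $x$.** From now on, we assume the conditions of part (ii) and use the notation of Section 6.3. Since $\ell\le L+2T+2\Delta^2$, we have $\Delta^2/\log\ell\to\infty$. Thus $e^{-\Delta^2/10}$ is eventually smaller than any fixed negative power of $\ell$.

Let $N_\mu$ be a Poisson variable with mean $\mu$, and let

$$F_\mu=\sum_{k\ge0}\mathbb P(N_\mu\ge k)\,p_k\in\mathcal P(1).$$

Then $F_\mu(x)=\mathbb P(N_\mu\ge N'_x)$ for an independent Poisson variable $N'_x$. Put $\sqrt{\mu_0}=\sqrt x-\Delta/2$ and $\sqrt{\mu_1}=\sqrt x+\Delta/2$. By Chebyshev's inequality, $F_{\mu_0}(x)\to0$ and $F_{\mu_1}(x)\to1$.

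The function $B=F_{\mu_1}-F_{\mu_0}$ has coefficients $B_0=0$ and $B_k=\int_{\mu_0}^{\mu_1}p_{k-1}(\mu)d\mu\in[0,1]$. So $B(z)=zh_0(z)$, where

$$h_0(z)=\int_{\mu_0}^{\mu_1}e^{-z-\mu}\sum_{j\ge0}\frac{(\mu z)^j}{j!(j+1)!}\,d\mu.$$

The series equals $\frac2\pi\int_{-1}^1e^{2s\sqrt{\mu z}}\sqrt{1-s^2}\,ds$. Writing $\sqrt z=\xi+iy$ with $\xi\ge0$, we deduce

$$|h_0(z)|\le e^{Q(z)/2}\int_{\mu_0}^{\mu_1}e^{-(\xi-\sqrt\mu)^2-y^2}d\mu.$$

If $\xi\le\sqrt T+2$ and $n$ is large, then $\sqrt\mu-\xi\ge\Delta/3$ and $\varepsilon\xi^2\le1$. Since $dA=4(\xi^2+y^2)\,d\xi\,dy$, it follows that

$$\int_{\xi\le\sqrt T+2}|h_0|^2e^{-\phi_Q}dA\lesssim e^{-\Delta^2/5}. \tag{21}$$

**(iii) Hiding the difference from the data.** Let $u=U_{w^\circ}$. By Theorem 4.1(iii), it is admissible and equals $Q$ for $\xi\ge\sqrt T$. Let $\chi$ be a smooth function of $\xi$, with values in $[0,1]$, equal to $0$ for $\xi\le\sqrt T+1$ and to $1$ for $\xi\ge\sqrt T+2$, with $|\bar\partial\chi|\le K$.

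On the support of $\bar\partial\chi$ we have $\phi_u=\phi_Q$. By (H) and (21), there is $v$ such that $\bar\partial v=h_0\bar\partial\chi$ and $\|v\|_u\lesssim e^{-\Delta^2/10}$. The function $h=\chi h_0-v$ is entire, and

$$\|h-h_0\|_Q\le\|(1-\chi)h_0\|_Q+\|v\|_u\lesssim e^{-\Delta^2/10}.$$

For $0\le t\le T$, we have $\chi=0$, and hence $h=-v$, on $D(t,1)$. Put $g=zh$. Apply Lemma 6.2(a) to $h-h_0$ and Lemma 6.2(b) to $h$, and take real parts. We obtain $g_0=0$ and

$$|g_k-B_k|\lesssim e^{-\Delta^2/10}(1-\nu)^k,\qquad(|g|+|g'|)^2w^\circ\lesssim e^{-\Delta^2/5}\quad\text{on }[0,T]. \tag{22}$$

In particular, $g(x)\to1$, and $|g_k-B_k|\le\varepsilon\nu(1-\nu)^k/4$ for all $k$ when $n$ is large.

**(iv) Conclusion.** For $\mathcal H(1,M)$, take

$$\lambda_0\equiv M(1-\varepsilon),\qquad\lambda_1=\lambda_0-M(1-2\varepsilon)g.$$

All the coefficients lie in $[M\varepsilon/2,M]$, and $\lambda_0(x)-\lambda_1(x)\to M$.

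For $\mathcal P(1)$, take $S_0=\varepsilon e^{-\nu t}+(1-\varepsilon)F_{\mu_0}$ and

$$S_1=S_0+(1-\varepsilon)g=\big[\varepsilon e^{-\nu t}+(1-\varepsilon)(g-B)\big]+(1-\varepsilon)F_{\mu_1}.$$

The bracket has positive coefficients, with $k$th decrement at least $\varepsilon\nu(1-\nu)^k/2$. Thus $S_1\in\mathcal P(1)$, $S_1\ge\varepsilon e^{-\nu t}/2$ and $\lambda_1\ge\varepsilon\nu e^{-\nu t}/2$. Moreover $S_1(x)-S_0(x)\to1$, and $\lambda_1-\lambda_0=-(1-\varepsilon)(g'+\lambda_0g)/S_1$ with $\lambda_0\le1$.

Since $T\le\ell$, in both models we have, on $[0,T]$,

$$(\lambda_1-\lambda_0)^2/\lambda_1\lesssim(|g|+|g'|)^2,\qquad nS_0S_C\le Kw^\circ.$$

By (11) and (22), the Kullback divergence between the laws of the data further censored at $T$ is $\lesssim e^{-\Delta^2/5}$. It therefore tends to $0$. On the event $\{\max_iZ_i<T\}$, which is determined by these censored data, they coincide with the full data. Hence

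$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le o(1)+\mathbb P_0(\max_iZ_i\ge T)\le o(1)+Kw^\circ(T).$$

If $\tau\le\tau_*$, then $T>\tau$ and $w^\circ(T)=0$. Otherwise $w^\circ(T)\le n^{1-\sinh(2\sigma_0)/(2\sigma_0)}\to0$. So (12) gives $\liminf R(x)\ge1/4$. The reverse inequality always holds. □

## References

[1] Aalen, O. O. (1995). Phase type distributions in survival analysis. *Scand. J. Statist.* **22**, 447–463.

[2] Batenkov, D., Demanet, L. and Mhaskar, H. N. (2019). Stable soft extrapolation of entire functions. *Inverse Problems* **35**, 015011. arXiv:1806.09749.

[3] Berman, R. J. (2009). Bergman kernels for weighted polynomials and weighted equilibrium measures of $\mathbb C^n$. *Indiana Univ. Math. J.* **58**, 1921–1946.

[4] Bladt, M. and Yslas, J. (2026). Cure models: from mixture to matrix distributions. arXiv:2601.19774.

[5] Brown, H. J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

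[6] Brunel, E. and Comte, F. Hazard regression with non compactly supported bases. Preprint.

[7] Comte, F., Gaïffas, S. and Guilloux, A. (2011). Adaptive estimation of the conditional intensity of marker-dependent counting processes. *Ann. Inst. Henri Poincaré Probab. Stat.* **47**, 1171–1196.

[8] Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. *Found. Comput. Math.* **19**, 297–331.

[9] Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* **16**, 1390–1420.

[10] Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19**, 633–667.

[11] Efromovich, S. (2016). Minimax theory of nonparametric hazard rate estimation: efficiency and adaptation. *Ann. Inst. Statist. Math.* **68**, 25–75.

[12] Hörmander, L. (1990). *An Introduction to Complex Analysis in Several Variables*, third edition. North-Holland.

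[13] *Extrapolation beyond overlap: Minimax risk and model sensitivity.* Preprint, arXiv:2612.45279.

[14] Ibragimov, I. A. (2006). Estimation of analytic densities based on censored data. *J. Math. Sci.* **133**, 1290–1297.

[15] Ibragimov, I. A. (2007). On censored sample estimation of a multivariate analytic probability density. *Theory Probab. Appl.* **51**, 142–154.

[16] Ohsawa, T. and Takegoshi, K. (1987). On the extension of $L^2$ holomorphic functions. *Math. Z.* **195**, 197–204.

[17] Olsson, M. (1996). Estimation of phase-type distributions from censored data. *Scand. J. Statist.* **23**, 443–460.

[18] Orlitsky, A., Suresh, A. T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proc. Natl. Acad. Sci. USA* **113**, 13283–13288.

[19] Plancade, S. (2011). Model selection for hazard rate estimation in presence of censoring. *Metrika* **74**, 313–347.

[20] Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

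[21] Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

[22] Shapiro, H. S. (1992). *The Schwarz Function and Its Generalization to Higher Dimensions*. Wiley.

[23] Verbelen, R., Gong, L., Antonio, K., Badescu, A. and Lin, S. (2015). Fitting mixtures of Erlangs to censored and truncated data using the EM algorithm. *ASTIN Bull.* **45**, 729–758.
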